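# Optimal Minimax Rates against Non-smooth Alternatives when Only the Shape of the Error Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study asks whether knowing the shape of the error distribution can replace knowing its variance when a model is tested against non-smooth alternatives. The alternatives have Hölder smoothness $s<l/4$ in $l$ instruments, and the unknown variance function has an arbitrarily small Hölder exponent. Among error laws with all moments finite, the known-variance rate $n^{-1/4}$ is attainable at every smoothness if and only if the law lies outside the Pearson family. For regular Pearson laws, the optimal minimax rate is $n^{-2s/(4s+l)}$, as if the shape were unknown. When the variance function has no smoothness at all, logistic errors still give $n^{-1/4}$. For contaminated normal errors, the rate then jumps between the two values at an explicit degree of heteroskedasticity.

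**Keywords:** optimal minimax rate; specification test; unknown heteroskedasticity; Pearson family; higher-order orthogonality

**JEL Classification:** C12; C14

## 1 Introduction

This study examines what must be known about the error term for a specification test to have uniform power against rough alternatives. In the minimax approach, power is measured by the smallest distance from the null at which all alternatives of smoothness $s$ in $l$ variables are detected. For $s<l/4$, Guerre and Lavergne (2002) obtain the lower bound $n^{-1/4}$, which can be reached when the conditional variance is known. Hitomi, Iwasawa, and Nishiyama (2020) reach it with an unknown variance by a nearest neighbor test. Their functions change by $o(h^{l/4})$ over a distance $h$, so Hölder classes with $s<l/4$ are not covered. In these classes, a rapidly oscillating misspecification can pass for additional noise.

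Applied work rarely knows the variance function, but it often specifies the shape of the error. The dispersion around an Engel curve, for instance, varies with household characteristics in an unknown way, while a likelihood analysis may take the standardized error to be normal, Student, or logistic. Can such a shape restriction do the work of a known variance?

The answer depends on the shape, and the dividing line is Pearson's family of distributions. The table lists the optimal minimax rates for $s<l/4$. Regularity is defined in Section 4, and $\underline\sigma$ and $\overline\sigma$ are the bounds on the conditional standard deviation $\sigma(\cdot)$.

| Standardized error | Unknown $\sigma(\cdot)$ | Rate |
|---|---|---|
| Regular, all moments finite, not Pearson | any Hölder exponent in $(0,s]$ | $n^{-1/4}$ |
| Regular Pearson (normal, Student, gamma, beta, …) | any Hölder exponent in $(0,s]$ | $n^{-2s/(4s+l)}$ |
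| Logistic | measurable | $n^{-1/4}$ |
| Contaminated normal with scale ratio $R$ | measurable, $\overline\sigma/\underline\sigma<R$ | $n^{-1/4}$ |
| Contaminated normal with scale ratio $R$ | measurable, $\overline\sigma/\underline\sigma>R$ | $n^{-2s/(4s+l)}$ |

For Lipschitz alternatives and ten instruments, the two rates are $n^{-1/4}$ and $n^{-1/7}$.

The slower rate is the classical one (Ingster, 1993), and Mukherjee and Sen (2018) obtain it for binary regression with a random design. Variance estimation under a rough mean is studied by Wang, Brown, Cai, and Levine (2008), Shen, Gao, Witten, and Han (2020), Aronow and Lopatto (2026), and Dobriban, Mukherjee, Robins, and Wang (2026). Their lower bounds, where given, use normal errors or errors of unspecified law, and all their rates deteriorate below $s=l/4$. Kotekal and Kundu (2023) show that knowing the error to be normal matters for testing homoskedasticity against arbitrary variance functions.

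The closest ideas come from two other literatures. Chesher (1984) tests for neglected heterogeneity through second derivatives of the likelihood. Chen (1995) and Ho and Nguyen (2015) connect the rate $n^{-1/4}$ in finite mixtures to linear independence of such derivatives, and Le, Bariletto, Rinaldo, and Ho (2026) study differential equations that prevent identification of infinite mixtures. In semiparametric estimation, Mackey, Syrgkanis, and Zadik (2018) show that second-order orthogonal moments exist in the partially linear model exactly when the treatment residual is not normal. Bonhomme, Jochmans, and Weidner (2024) construct higher-order orthogonal moments in likelihood models. Our test uses moments of this kind. To our knowledge, the characterization by the Pearson family, the matching lower bound for its non-normal members, and the results for measurable variance functions are new.

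Sections 2 and 3 set out the framework and the assumptions. Section 4 treats Hölder variance functions, and Section 5 treats measurable ones. Section 6 concludes. Propositions are proved in the Appendix and lemmas in the Supplemental Material.

## 2 Framework

We observe $(Y_i,X_i,Z_i)\in\mathbb R\times\mathbb R^{l_x}\times[0,1]^l$ for $i=1,\dots,n$. The model is

$$Y_i=g(X_i,\theta)+u_i,\qquad \theta\in\Theta\subset\mathbb R^{l_\theta}, \tag{1}$$

where $X_i$ may be endogenous and $Z_i$ is a vector of instruments. Write $m(z)=E(Y|Z=z)$, $\gamma_\theta(z)=E[g(X,\theta)|Z=z]$, and $\delta_\theta=m-\gamma_\theta$.

Let $\mathcal M(s,L)$ be the Hölder ball on $[0,1]^l$. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by $L$, and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Throughout, $0<s<l/4$, $L>1$, and $m\in\mathcal M(s,L)$. The hypotheses are

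$$H_0:\ \delta_{\theta_0}=0\text{ for some }\theta_0\in\Theta,\qquad H_{n,1}(\rho_n):\ \inf_{\theta\in\Theta}E[\delta_\theta(Z)^2]\ge\rho_n^2 .$$

A rate $\tilde\rho_n$ is *attainable* if, for all $\alpha,\beta\in(0,1)$, some test of size at most $\alpha+o(1)$ has type II error at most $\beta+o(1)$ uniformly over $H_{n,1}(\kappa\tilde\rho_n)$, for a constant $\kappa$. It is a *lower bound* if, whenever $\rho_n=o(\tilde\rho_n)$, every test of size at most $\alpha+o(1)$ has maximal type II error at least $1-\alpha+o(1)$ over $H_{n,1}(\rho_n)$. A rate with both properties is the *optimal minimax rate*.

## 3 Assumptions

Each result concerns a class $\mathcal P$ of distributions that satisfy the listed assumptions with the same $g$, the same $F$, and the same constants. Both hypotheses are subsets of $\mathcal P$, and $O_p$ and $o_p$ are uniform over $\mathcal P$. The letters $c$ and $C$ denote positive constants.

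**Assumption 1.** *The observations are i.i.d. The density of $Z$ lies between constants $\underline f>0$ and $\overline f<\infty$ on $[0,1]^l$.*

**Assumption 2.** *There is a pseudo-true value $\theta^*\in\Theta$, with $\delta_{\theta^*}=0$ under $H_0$, such that*

$$u^*\equiv Y-g(X,\theta^*)=\delta_{\theta^*}(Z)+\sigma(Z)\epsilon . \tag{2}$$

*The variable $\epsilon$ is independent of $Z$ and has a known law $F$ with mean zero, variance one, and a finite fourth moment. The unknown measurable function $\sigma(\cdot)$ takes values in $[\underline\sigma,\overline\sigma]$, where $0<\underline\sigma<1<\overline\sigma$.*

If $X$ is a function of $Z$, equation (2) says only that $Y-m(Z)=\sigma(Z)\epsilon$, whatever $\theta^*$ is. In general, $X$ may depend on $\epsilon$ in any way, and the shape restriction applies to the error at $\theta^*$. Placing one between the two bounds is a choice of units.

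**Assumption 3.** *$\sigma\in\mathcal M(s',L)$ for some $s'\in(0,s]$.*

This assumption is dropped in Section 5. The next two concern the parametric model.

**Assumption 4.** *$\Theta$ is compact and $\gamma_\theta\in\mathcal M(s,L/2)$ for all $\theta$. Moreover, $|g(x,\theta)-g(x,\theta')|\le G(x)\|\theta-\theta'\|$, where $E[G(X)^k|Z]$ is bounded by a constant for each $k\ge1$.*

**Assumption 5.** *An estimator $\hat\theta$ satisfies $\sqrt n(\hat\theta-\theta^*)=O_p(1)$.*

Assumption 5 corresponds to Assumptions 10 and 11(i) of Hitomi et al. (2020). For lower bounds, the class must contain the ordinary regression model.

**Assumption 6.** *For some function $x(\cdot)$, the class $\mathcal P$ contains every model in which $Z$ is uniform, $X=x(Z)$, and $Y=m(Z)+\sigma(Z)\epsilon$, with $m\in\mathcal M(s,L)$ and $\sigma$ permitted by the assumptions in force.*

## 4 Optimal Minimax Rate

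We call $F$ a *Pearson law* if there are real numbers $q_1,q_2,\lambda$ such that

$$E[(1+q_1\epsilon+q_2\epsilon^2)\psi''(\epsilon)]=\lambda E[\epsilon\psi'(\epsilon)]\quad\text{for all }\psi\in C_c^\infty(\mathbb R). \tag{3}$$

This is the weak form of Pearson's equation $(qf)'=-\lambda yf$ for a centered density $f$, with $q(y)=1+q_1y+q_2y^2$ (see Diaconis & Zabell, 1991). It covers the standardized normal, Student, gamma, and beta laws, and the two-point laws as a degenerate case.

Let $F_{\mu,\tau}$ be the law of $\mu+\tau\epsilon$, and let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The lower bounds use two regularity conditions on a law with density $f$. For $(\mu,\tau)$ near $(0,1)$,

$$H(F_{\mu,\tau},F)\le C(|\mu|+|\tau-1|), \tag{4}$$

$$H\big(\tfrac12F_{\mu,1}+\tfrac12F_{-\mu,1},F\big)\le C\mu^2. \tag{5}$$

Condition (4) holds when the Fisher information for location and scale is finite. This is the case for normal and Student laws, and for gamma and beta laws with shape parameters above two. Condition (5) holds when $f$ is positive and twice continuously differentiable, and $\int\sup_{|\mu|\le1}f''(y+\mu)^2/f(y)\,dy<\infty$. The logistic law and all finite normal mixtures satisfy both conditions.

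**Proposition 1** (*Lower Bound*). *Let Assumptions 1–4 and 6 hold.*

*(i) If $F$ satisfies (4) and (5), then $n^{-1/4}$ is a lower bound.*

*(ii) If $F$ is a Pearson law satisfying (4), then $n^{-2s/(4s+l)}$ is a lower bound.*

*(iii) If $F$ is any Pearson law, then $n^{-2s/l}$ is a lower bound.*

Part (i) is the familiar bound of Guerre and Lavergne (2002). Parts (ii) and (iii) rest on an exact identity, stated as Lemma 3. For every Pearson law, a suitable small random change of location and scale has the same effect as a random change of scale alone.

We now construct the test. Since $\sigma$ can be estimated only at a slow polynomial rate, we need a moment that reacts to a squared shift in location and hardly at all to an error in scale. Call $\psi\in C_c^\infty(\mathbb R)$ a *score of order $J$* if

$$E[\epsilon^k\psi^{(k)}(\epsilon)]=E[\epsilon^k\psi^{(k+1)}(\epsilon)]=0\quad(0\le k<J),\qquad E[\psi''(\epsilon)]=1. \tag{6}$$

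With $\Psi(\mu,\tau)=E\psi(\mu+\tau\epsilon)$, these conditions say that $\Psi(0,\tau)$ and $\partial_\mu\Psi(0,\tau)$ are $O(|\tau-1|^J)$, while $\partial_\mu^2\Psi(0,1)=1$. Identity (3) rules out a score of order three. The next result shows that no further obstruction appears at any higher order.

**Proposition 2.** *Let all moments of $F$ be finite.*

*(i) If $F$ is not a Pearson law, it has a score of every order.*

*(ii) $F$ is a Pearson law if and only if it is, up to an affine map, normal, gamma, beta, or two-point.*

Polynomials illustrate the mechanism. For symmetric $F$, the function $\psi_J(y)=\sum_{k=0}^J\binom Jk(-1)^ky^{2k}/E\epsilon^{2k}$ satisfies $E\psi_J(\tau\epsilon)=(1-\tau^2)^J$. Up to sign, $E\psi_J''(\epsilon)$ is the $J$th difference at zero of the sequence $2k(2k-1)E\epsilon^{2k-2}/E\epsilon^{2k}$. For the Laplace law the sequence is $0,2,2,\dots$, and no difference vanishes. It is $2k$ for the normal law and $2k(2k+1)/3$ for the uniform law, so all differences of order three or more vanish. Non-normality alone is therefore not enough.

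Fix a score of order $J>2l/\min(s',1)$. Choose $\eta\in(0,1/2)$ such that $\partial_\mu^2\Psi\ge1/2$ when $|\mu|\le\eta$ and $|\tau-1|\le\eta$. The test has three steps.

1. Split the sample into halves $I_1$ and $I_2$, with $n_2=|I_2|$. Compute $\hat\theta$ from $I_1$, and put $\hat u_i=Y_i-g(X_i,\hat\theta)$.
2. Divide $[0,1]^l$ into $\lceil n^{1/(4l)}\rceil^l$ equal cubes. Let $\hat\delta(z)$ and $\hat\sigma(z)$ be the mean and standard deviation of the residuals from $I_1$ in the cube containing $z$. Truncate $\hat\sigma$ to $[\underline\sigma,\overline\sigma]$, and use $\hat\delta=0$ and $\hat\sigma=1$ in an empty cube.
3. Reject if $\|\hat\delta\|_\infty>\eta\underline\sigma/2$ or if $T_n>z_\alpha$, where

$$T_n=\frac1{\sqrt{n_2}}\sum_{i\in I_2}\psi\!\left(\frac{\hat u_i}{\hat\sigma(Z_i)}\right). \tag{7}$$

The first criterion catches gross misspecification, for which the local expansion of $\Psi$ does not apply.

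**Proposition 3.** *Let Assumptions 1–5 hold, and let $\psi$ be a score of order $J>2l/\min(s',1)$. Under $H_0$, $\|\hat\delta\|_\infty=o_p(1)$ and $T_n=O_p(1)$. Hence a constant $z_\alpha$ gives size at most $\alpha+o(1)$. If $X$ is a function of $Z$, then $T_n\xrightarrow{d}N(0,E\psi(\epsilon)^2)$.*

With endogenous regressors, $z_\alpha$ also depends on the stochastic bound in Assumption 5.

**Proposition 4.** *Under the conditions of Proposition 3, for each $\beta\in(0,1)$ there is a constant $\kappa$ such that the test has type II error at most $\beta+o(1)$ uniformly over $H_{n,1}(\kappa n^{-1/4})$.*

For Pearson laws, a kernel statistic of the type of Zheng (1996) suffices. Divide $[0,1]^l$ into cubes of side $h=1/(D\lceil n^{2/(4s+l)}\rceil)$, where $D$ is a large fixed integer. Let $K_{i,j}$ indicate that $Z_i$ and $Z_j$ lie in the same cube, and put

$$U_n=\frac1{n(n-1)h^l}\sum_{i\ne j}K_{i,j}\hat u_i\hat u_j. \tag{8}$$

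**Proposition 5.** *Under Assumptions 1, 2, 4, and 5, rejecting when $U_n$ exceeds a large constant times $n^{-4s/(4s+l)}$ attains the rate $n^{-2s/(4s+l)}$.*

Proposition 5 follows standard lines and is included for completeness. Its proof uses only a bound on the conditional variance, and nothing about the shape. Propositions 1–5 give the main conclusion.

**Corollary 1.** *Let Assumptions 1–6 hold.*

*(i) If all moments of $F$ are finite, then $n^{-1/4}$ is attainable for all $0<s'\le s<l/4$ if and only if $F$ is not a Pearson law. In that case it is the optimal minimax rate, provided that (4) and (5) hold.*

*(ii) If $F$ is a Pearson law satisfying (4), the optimal minimax rate is $n^{-2s/(4s+l)}$.*

The "only if" in part (i) is Proposition 1(iii) with $s<l/8$.

## 5 Unrestricted Variance Functions

Hitomi et al. (2020) impose no smoothness on the variance. Without Assumption 3, $\sigma$ cannot be estimated uniformly, and orthogonality of finite order is no longer enough. We need $E\psi(\sigma\epsilon)=0$ for every $\sigma$, as in the functional differencing of Bonhomme (2012).

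Put $M(p)=E|\epsilon|^p$ for complex $p$. Since $E|\sigma\epsilon|^p=\sigma^pM(p)$, each zero of $M$ supplies such a moment. For the logistic law, $M$ contains the Riemann zeta function as a factor; the same connection underlies the criterion of Salem (1953). We also consider the contaminated normal law

$$F=(1-w)N(0,v)+wN(0,R^2v),\qquad 0<w<\tfrac12,\quad R>1, \tag{9}$$

where $v$ makes the variance one.

**Proposition 6.** *Let Assumptions 1, 2, and 4–6 hold.*

*(i) If $F$ is logistic, the optimal minimax rate is $n^{-1/4}$ for all $\underline\sigma$ and $\overline\sigma$.*

*(ii) If $F$ is given by (9), the optimal minimax rate is $n^{-1/4}$ when $\overline\sigma/\underline\sigma<R$, and $n^{-2s/(4s+l)}$ when $\overline\sigma/\underline\sigma>R$.*

Part (i) does not assume the Riemann hypothesis. The law (9) is not a Pearson law, so part (ii) shows that Assumption 3 cannot be removed from Corollary 1(i). The rate falls once the wide component of one observation can coincide with the narrow component of another.

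## 6 Conclusion

When the variance function has any Hölder smoothness, knowing a regular non-Pearson shape with all moments finite gives the same rate as knowing the whole error distribution. Knowing a regular Pearson shape gives no gain in rate if the variance may be as rough as the mean.

Several cases are not settled here. They are non-Pearson laws with some infinite moments, the exact rate for irregular Pearson laws, Pearson laws with $s'>s$, and a full classification under measurable variance functions, including the boundary $\overline\sigma/\underline\sigma=R$. The results concern rates only. The constants may be large when $J$ is large, and finite-sample performance has not been examined.

## References

Aronow, P. M., & Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bonhomme, S. (2012). Functional differencing. *Econometrica*, *80*, 1337–1385.

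Bonhomme, S., Jochmans, K., & Weidner, M. (2024). *A Neyman-orthogonalization approach to the incidental parameter problem.* Working paper.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics*, *23*, 221–233.

Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica*, *52*, 865–872.

Conrey, J. B. (1989). More than two fifths of the zeros of the Riemann zeta function are on the critical line. *Journal für die reine und angewandte Mathematik*, *399*, 1–26.

Diaconis, P., & Zabell, S. (1991). Closed form summation for classical distributions: Variations on a theme of de Moivre. *Statistical Science*, *6*, 284–302.

Dobriban, E., Mukherjee, R., Robins, J. M., & Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Guerre, E., & Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, *18*, 1139–1171.

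Hitomi, K., Iwasawa, M., & Nishiyama, Y. (2020). *Optimal minimax rates against non-smooth alternatives.* KIER Discussion Paper No. 1051.

Ho, N., & Nguyen, X. (2015). Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures. arXiv:1501.02497.

Ingster, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives. I, II, III. *Mathematical Methods of Statistics*, *2*.

Kotekal, S., & Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Le, D., Bariletto, N., Rinaldo, A., & Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Mackey, L., Syrgkanis, V., & Zadik, I. (2018). Orthogonal machine learning: Power and limitations. *Proceedings of the 35th International Conference on Machine Learning.*

Mukherjee, R., & Sen, S. (2018). Optimal adaptive inference in random design binary regression. *Bernoulli*, *24*, 699–739.

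Ordentlich, O., & Polyanskiy, Y. (2022). Strong data processing constant is achieved by binary inputs. *IEEE Transactions on Information Theory*, *68*, 1480–1481.

Robins, J., Tchetgen Tchetgen, E., Li, L., & van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, *3*, 1305–1321.

Salem, R. (1953). Sur une proposition équivalente à l'hypothèse de Riemann. *Comptes Rendus de l'Académie des Sciences*, *236*, 1127–1128.

Shen, Y., Gao, C., Witten, D., & Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, *48*, 3589–3618.

Wang, L., Brown, L. D., Cai, T. T., & Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, *36*, 646–664.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *Journal of Econometrics*, *75*, 263–289.

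## APPENDIX: Proofs

We write $\delta=\delta_{\theta^*}$ and $\|\cdot\|_2$ for the $L^2$ norm under the law of $Z$. Total variation distance is denoted by TV.

### A-1 Proof of Proposition 1

We work in the regression model of Assumption 6. Fix $\theta_0\in\Theta$ and put $u_i=Y_i-\gamma_{\theta_0}(Z_i)$. Let $\tilde\rho_n$ be the claimed bound and let $\rho_n=o(\tilde\rho_n)$. Increasing $\rho_n$ shrinks the alternative, so we may assume $\rho_n\ge\tilde\rho_n/\log n$. Let $r$ be a large constant multiple of $\rho_n$.

Divide $[0,1]^l$ into $N=h^{-l}\ge n$ cubes $Q=z_Q+[0,h]^l$. In each case below, $r=o(h^s)$. Fix a nonzero $\phi\in C_c^\infty((0,1)^l)$ with $0\le\phi\le1$, and put $t=t(z)=r\phi((z-z_Q)/h)$ on $Q$.

Each cube receives an independent copy of a label $W=(\xi,A_0,A_1(\cdot))$, whose law does not depend on $n$. The variable $\xi$ is bounded and non-degenerate, and $|A_0|\le1$. The function $A_1$ is smooth on an interval $[0,t_0]$, with $|A_1|\le1$ and each derivative bounded by a constant. The two priors are

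$$\text{null: } m=\gamma_{\theta_0},\ \ \sigma=1+tA_0;\qquad\text{alternative: } m=\gamma_{\theta_0}+t\xi,\ \ \sigma=1+tA_1(t).$$

**Lemma 1.** *For large $n$, every realization has $m\in\mathcal M(s,L)$, $\sigma\in\mathcal M(s',L)$, and $\underline\sigma\le\sigma\le\overline\sigma$. Under the alternative prior, $\inf_\theta\|m-\gamma_\theta\|_2\ge cr$ with probability tending to one, where $c$ depends only on $\phi$ and the law of $\xi$.*

Take $r=\rho_n/c$. Let $P_0$ and $P_1$ be the laws of $(Z_i,u_i)_{i\le n}$ under the two priors. By Lemma 1, a test of size at most $\alpha+o(1)$ has maximal type II error at least $1-\alpha-\mathrm{TV}(P_0,P_1)-o(1)$. It remains to show that this distance vanishes.

Let $\bar P_j$ be the law obtained from $P_j$ by giving each observation its own independent label. Given the instruments, the two laws agree unless some cube contains two observations. Hence

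$$\mathrm{TV}(P_j,\bar P_j)\le n^2h^l. \tag{A.1}$$

A sharper bound follows from the next lemma. It plays the role of the mixture bound of Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009).

**Lemma 2.** *Given $W$, let $u_1,\dots,u_k$ be independent with densities $p_{i,W}$. Suppose that $H^2(p_{i,w},p_{i,w'})\le e$ for all $i,w,w'$. Then the squared Hellinger distance between the joint law of $u_1,\dots,u_k$ and the product of its marginals is at most $8(k-1)^3e^2$.*

Under (4), the lemma applies in each cube, given the instruments, with $e=Cr^2$. Let $k_Q$ be the number of observations in $Q$. Since $(k-1)_+^3\le k(k-1)(k-2)+k(k-1)$ and $nh^l\le1$, we have $E\sum_Q(k_Q-1)_+^3\le2n^2h^l$. Subadditivity of $H^2$ over independent cubes gives

$$H^2(P_j,\bar P_j)\le Cn^2h^lr^4. \tag{A.2}$$

*Part (i).* Take $h^{-1}=\lceil n^{1/l}\rceil$, $A_0=A_1=0$, and $\xi=\pm1$ with equal probabilities. Then $r=o(n^{-1/4})=o(h^s)$. The right side of (A.2) is $O(nr^4)=o(1)$. By (5), $H^2(\bar P_0,\bar P_1)\le Cnr^4=o(1)$.

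*Parts (ii) and (iii).* These use the following identity.

**Lemma 3.** *If $F$ is a Pearson law, there are $t_0>0$ and a label $W$ with the properties above such that, for $\epsilon$ independent of $W$,*

$$t\xi+\{1+tA_1(t)\}\epsilon\ \overset d=\ (1+tA_0)\epsilon\qquad\text{for all }t\in[0,t_0].$$

With this label, $\bar P_0=\bar P_1$. For (ii), take $h^{-1}=\lceil n^{2/(4s+l)}\rceil$. Then $N\ge n$ because $s<l/4$, and $r=o(h^s)$. The right side of (A.2) is $o(n^2h^{l+4s})=o(1)$. For (iii), we have $r^{1/s}=o(n^{-2/l})$. Choose $h$ with $r^{1/s}=o(h)$ and $h=o(n^{-2/l})$, and apply (A.1). $\square$

### A-2 Proof of Proposition 2

*Part (i).* Suppose that there is no score of some order $J$, which we may take to be at least three. Then the functional $\psi\mapsto E\psi''(\epsilon)$ vanishes on the common kernel of the other $2J$ functionals in (6). It is therefore a linear combination of them:

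$$E\psi''(\epsilon)=\sum_{k<J}a_kE[\epsilon^k\psi^{(k)}(\epsilon)]+\sum_{k<J}b_kE[\epsilon^k\psi^{(k+1)}(\epsilon)]. \tag{A.3}$$

All moments are finite. By smooth truncation and mollification, (A.3) extends to every $C^J$ function whose derivatives up to order $J$ grow at most polynomially.

Let $y_\pm=\max(\pm y,0)$ and $M_\pm(p)=E\epsilon_\pm^p$. These moments are positive because $\epsilon$ is centered and non-degenerate. By the Cauchy–Schwarz inequality, $r_\pm(p)=M_\pm(p)/M_\pm(p-1)$ is nondecreasing over the integers $p\ge2$. Thus $r_\pm(p)\ge c>0$.

Write $(p)_k=p(p-1)\cdots(p-k+1)$, and define the polynomials $a(p)=\sum_ka_k(p)_k$ and $b(p)=\sum_kb_k(p)_{k+1}$. Apply (A.3) to $\psi(y)=y_\pm^p$ for an integer $p>J$, and divide by $M_\pm(p-1)$. This gives the two equations

$$\frac{p(p-1)}{r_\pm(p-1)}=a(p)r_\pm(p)\pm b(p). \tag{A.4}$$

Adding them yields

$$0<a(p)\{r_+(p)+r_-(p)\}\le2p^2/c.$$

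Hence $a(p)=O(p^2)$ and $a(p)r_\pm(p)=O(p^2)$. By (A.4), $b(p)=O(p^2)$ as well. Both polynomials have degree at most two, so $a_k=0$ for $k\ge3$ and $b_k=0$ for $k\ge2$.

Taking $\psi=1$ in (A.3) gives $a_0=0$. Taking $\psi(y)=y$ then gives $b_0=0$. What remains is (3) with $q_1=-b_1$, $q_2=-a_2$, and $\lambda=a_1$.

*Part (ii).* This is the classical classification, which we verify for the weak form (3). Put $S(y)=E[\epsilon1\{\epsilon>y\}]$. Then $S\ge0$, $\int S=1$, and $dS=-y\,dF$. Identity (3) says that the finite signed measure $q\,dF-\lambda S\,dy$ has zero second derivative. It is therefore equivalent to

$$q\,dF=\lambda S\,dy.$$

If $\lambda=0$, then $F$ is carried by the roots of $q$ and is a two-point law.

Let $\lambda\ne0$, and let $I$ be the interior of the convex hull of the support. Away from the roots of $q$, the law $F$ has density $\lambda S/q$. Integrability forces both one-sided limits of $S$ to vanish at each root. The roots are nonzero, so they carry no mass. They also lie outside $I$, since $S$ is locally bounded away from zero on $I$. Thus $F$ has a density, $S$ is continuous, and $S'=-\lambda yS/q$ on $I$. A finite endpoint of $I$ must be a root of $q$, because $S$ vanishes there.

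Solving the equation gives the normal law when $q$ is constant and a gamma law when $q$ has degree one. When $q$ has degree two, an unbounded $I$ gives a power tail, which is excluded. A bounded $I$ gives a beta law. Conversely, each listed law satisfies $q\,dF=\lambda S\,dy$ when $q$ has the finite endpoints of the support as its roots. $\square$

### A-3 Proofs of Propositions 3 and 4

**Lemma 4.** *Under Assumptions 1, 2, 4, and 5, $\|\hat\delta-\delta\|_\infty=o_p(1)$. If Assumption 3 also holds, then $\|\hat\sigma-\sigma\|_\infty=O_p(n^{-\min(s',1)/(4l)})$.*

By Lemma 4 and the choice of $J$, we have $\sqrt n\,\|\sigma/\hat\sigma-1\|_\infty^J=o_p(1)$. Taylor's formula in $\mu$ and (6) give

$$\tfrac14\mu^2-C|\tau-1|^J\le\Psi(\mu,\tau)\le C\mu^2+C|\tau-1|^J\qquad(|\mu|\le\eta,\ |\tau-1|\le\eta). \tag{A.5}$$

Let $T_n^*$ be (7) with $u_i^*$ in place of $\hat u_i$. Since $\psi$ is Lipschitz,

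$$|T_n-T_n^*|\le C\sqrt n\,\|\hat\theta-\theta^*\|\,\frac1{n_2}\sum_{i\in I_2}G(X_i)=O_p(1).$$

Given the first half of the sample, $T_n^*$ has variance at most $\|\psi\|_\infty^2$. Therefore

$$T_n=\sqrt{n_2}\,E_Z\Psi\!\left(\frac{\delta(Z)}{\hat\sigma(Z)},\frac{\sigma(Z)}{\hat\sigma(Z)}\right)+O_p(1), \tag{A.6}$$

where $E_Z$ integrates over a new draw of $Z$.

*Proof of Proposition 3.* Under $H_0$ we have $\delta=0$. Lemma 4 gives $\|\hat\delta\|_\infty=o_p(1)$, and (A.5) and (A.6) give $T_n=O_p(1)$.

If $X$ is a function of $Z$, then $\hat u_i=\delta_{\hat\theta}(Z_i)+\sigma(Z_i)\epsilon_i$ with $\|\delta_{\hat\theta}\|_\infty=O_p(n^{-1/2})$. Consider $T_n-n_2^{-1/2}\sum_{I_2}\psi(\epsilon_i)$ given the first half. Its mean is $o_p(1)$ by (A.5) and $E\psi(\epsilon)=0$. Its variance is $o_p(1)$, because $\sup_y|\psi(\mu+\tau y)-\psi(y)|\to0$ as $(\mu,\tau)\to(0,1)$. The central limit theorem completes the proof. $\square$

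*Proof of Proposition 4.* If $\|\delta\|_\infty>\eta\underline\sigma$, the first criterion rejects with probability tending to one, by Lemma 4. Otherwise $|\delta/\hat\sigma|\le\eta$. Then (A.5) and (A.6) give

$$T_n\ge\frac{\sqrt{n_2}\,\|\delta\|_2^2}{4\overline\sigma^2}-O_p(1)\ge c\kappa^2-O_p(1).$$

The $O_p(1)$ term is uniform over $\mathcal P$, so its bound does not depend on $\kappa$. A large $\kappa$ gives the result. $\square$

### A-4 Proof of Proposition 5

Put $\tilde\rho_n=n^{-2s/(4s+l)}$. Then $h^s\asymp\tilde\rho_n$, $(n^2h^l)^{-1}\asymp\tilde\rho_n^4$, and $n^{-1/2}\le\tilde\rho_n^2$.

Let $U_n^*$ be (8) with $u_i^*$ in place of $\hat u_i$. For $i\ne j$, both $E[K_{i,j}|u_i^*|G(X_j)]$ and $E[K_{i,j}G(X_i)G(X_j)]$ are $O(h^l)$. Hence $U_n-U_n^*=O_p(n^{-1/2})$.

The kernel of $U_n^*$ has second moment $O(h^{-l})$, and its conditional mean given one observation has second moment $O(1)$. Thus

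$$\mathrm{var}(U_n^*)\le C\{n^{-1}+(n^2h^l)^{-1}\},\qquad U_n=EU_n^*+O_p(\tilde\rho_n^2).$$

Under $H_0$, $EU_n^*=0$. In general, let $\bar\delta$ equal $\bar\delta_Q=E[\delta(Z)|Z\in Q]$ on each cube $Q$. Then

$$EU_n^*=h^{-l}\sum_QP(Z\in Q)^2\bar\delta_Q^2\ge\underline f\,\|\bar\delta\|_2^2.$$

To bound $\|\bar\delta\|_2$, we use an approximation of the kind used by Guerre and Lavergne (2002). Group the cubes into blocks of side $Dh$. On each block, $\delta$ is within $C(Dh)^s$ of a polynomial of degree less than $s$. By equivalence of norms on such polynomials, its oscillation on a cube is at most $C/D$ times its root mean square on the block. Since $\bar\delta$ is the best piecewise constant approximation of $\delta$, Assumption 1 gives

$$\|\delta-\bar\delta\|_2\le CD^{-1}\|\delta\|_2+C(Dh)^s,$$

with $C$ independent of $D$. For $D\ge2C$, it follows that $\|\bar\delta\|_2\ge(\kappa/2-C)\tilde\rho_n$ on $H_{n,1}(\kappa\tilde\rho_n)$. Choose first the critical constant and then $\kappa$ large. $\square$

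### A-5 Proof of Proposition 6

The lower bound $n^{-1/4}$ follows from the proof of Proposition 1(i), which uses $\sigma\equiv1$. The rate $n^{-2s/(4s+l)}$ is attainable by Proposition 5. The remaining claims are proved in four steps.

**Step 1: a sufficient condition for $n^{-1/4}$.** Both laws have a smooth even density $f$, and $f$, $f'$, and $f''$ decay exponentially. Put $B(p)=\int|y|^pf''(y)\,dy$. The functions $M$ and $B$ are analytic for $\mathrm{Re}\,p>-1$, and $B(p)=p(p-1)M(p-2)$ for $\mathrm{Re}\,p>2$.

Let $p_1,\dots,p_k$ be zeros of $M$ with a common real part $a>0$. For complex $c_j$, put

$$\psi(y)=\mathrm{Re}\sum_jc_j|y|^{p_j},\qquad\Psi(\mu,\tau)=\int\psi(y)\,\tau^{-1}f\!\left(\frac{y-\mu}\tau\right)dy.$$

Then $\Psi(0,\tau)=0$ for all $\tau>0$, and $\partial_\mu\Psi(0,\tau)=0$ by symmetry. Suppose that

$$\partial_\mu^2\Psi(0,\tau)=\mathrm{Re}\sum_jc_jB(p_j)\tau^{p_j-2}>0\quad\text{on }[\underline\sigma,\overline\sigma]. \tag{A.7}$$

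By continuity, there is $\eta>0$ such that $\Psi(\mu,\tau)\ge c\mu^2$ for $|\mu|\le\eta$ and $\tau\in[\underline\sigma,\overline\sigma]$.

Reject if $\|\hat\delta\|_\infty>\eta/2$ or if $T_n'=n_2^{-1/2}\sum_{I_2}\psi(\hat u_i)$ exceeds a large constant. For $u\ne0$,

$$|\psi(u+e)-\psi(u)|\le C|e|\,(1+|u|^{a-1}+|e|^a).$$

This follows from the mean value theorem if $a\ge1$ or $|e|\le|u|/2$. In the remaining case, the left side is at most $C|e|^a\le C|e||u|^{a-1}$.

The variable $u^*$ has a bounded density and bounded moments of all orders. Thus $E\psi(u^*)^2$ is bounded, and so is $E[G(X)\{1+|u^*|^{a-1}+G(X)^a\}]$ by Hölder's inequality. As in (A.6),

$$T_n'=\sqrt{n_2}\,E\Psi(\delta(Z),\sigma(Z))+O_p(1).$$

The leading term is zero under $H_0$. It is at least $c\kappa^2$ on $H_{n,1}(\kappa n^{-1/4})$ when $\|\delta\|_\infty\le\eta$. By the first part of Lemma 4, the criterion based on $\hat\delta$ has vanishing size and detects the other alternatives. Hence (A.7) makes $n^{-1/4}$ attainable.

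**Step 2: logistic errors.** Rescaling $\epsilon$ does not change the zeros of $M$ or $B$, so we locate them with $f(y)=\sum_{j\ge1}(-1)^{j-1}je^{-j|y|}$ for $y\neq0$. Termwise integration for large $\mathrm{Re}\,p$ and analytic continuation give

$$M(p)=2\Gamma(p+1)(1-2^{1-p})\zeta(p),\qquad B(p)=2\Gamma(p+1)(1-2^{3-p})\zeta(p-2).$$

Let $\Omega$ be the set of $\omega>0$ with $\zeta(\frac12+i\omega)=0$. At $p=\frac12+i\omega$ we have $M(p)=0$. Also $B(p)\ne0$, since $\zeta$ has no zero with real part $-3/2$.

Conrey (1989) proves that asymptotically at least two fifths of the nontrivial zeros of $\zeta$ are simple and have real part $1/2$. The number of nontrivial zeros up to height $T$ is asymptotic to $T\log T/(2\pi)$. Thus $\Omega$ has at least $cT\log T$ distinct points in $(0,T]$ for large $T$.

It follows that the functions $e^{i\omega x}$, $\omega\in\Omega$, span a dense subspace of $C[\log\underline\sigma,\log\overline\sigma]$. Indeed, let a finite complex measure on this interval annihilate them. Its Fourier transform is entire, of exponential type, and zero on $\Omega$. By Jensen's formula, a nonzero function of this kind has $O(T)$ zeros in the disc of radius $T$. The measure is therefore zero, and the Hahn–Banach theorem gives density.

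We can thus choose finitely many $p_j=\frac12+i\omega_j$ and coefficients $c_j$ such that $|\sum_jc_jB(p_j)\tau^{i\omega_j}-1|\le\frac12$ on $[\underline\sigma,\overline\sigma]$. This gives (A.7).

**Step 3: the law (9) with $\overline\sigma/\underline\sigma<R$.** Let $M_0(p)=2^{p/2}\Gamma(\frac{p+1}2)/\sqrt\pi$, which has no zeros. Then

$$M(p)=M_0(p)v^{p/2}(1-w+wR^p),\qquad B(p)=pM_0(p)v^{p/2-1}(1-w+wR^{p-2}).$$

Take $p_1=a+i\pi/\log R$, with $a=\log\{(1-w)/w\}/\log R>0$. Then $M(p_1)=0$, while $1-w+wR^{p_1-2}=(1-w)(1-R^{-2})\ne0$. Put $\tau_0=(\underline\sigma\,\overline\sigma)^{1/2}$. A suitable $c_1$ gives

$$\partial_\mu^2\Psi(0,\tau)=\tau^{a-2}\cos\frac{\pi\log(\tau/\tau_0)}{\log R}.$$

This is positive on $[\underline\sigma,\overline\sigma]$, where $|\log(\tau/\tau_0)|<\frac12\log R$.

**Step 4: the law (9) with $\overline\sigma/\underline\sigma>R$.** Choose $S_0$ with $v\underline\sigma^2<S_0$ and $R^2S_0<v\overline\sigma^2$. Choose probabilities $w_1+w_2=1$ with $w_2(1-w)=R^2w_1w$. Let $U$ be uniform on $[R^{-4},R^{-2}]$. Define random scales $\sigma_1(t)$ and $\sigma_0(t)$ by drawing a row of the following table independently of $U$.

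| Probability | $v\sigma_1(t)^2$ | $v\sigma_0(t)^2$ |
|---|---|---|
| $w_1$ | $S_0+t^2U$ | $S_0+t^2(U+1)$ |
| $w_2$ | $R^2S_0+t^2R^4U$ | $R^2S_0+t^2(R^4U+R^{-2})$ |

Both scales lie in $[\underline\sigma,\overline\sigma]$ for small $t$. If $\xi_*$ is standard normal, and $\xi_*$, $\epsilon$, and the scales are independent, then

$$t\xi_*+\sigma_1(t)\epsilon\ \overset d=\ \sigma_0(t)\epsilon. \tag{A.8}$$

To see this, note that both sides are mixtures of centered normal laws, so it suffices to compare the laws of the variance.

- The narrow component of the first row has variance $S_0+t^2(U+1)$ on both sides.
- The wide component of the second row has variance $R^4S_0+t^2(R^6U+1)$ on both sides.
- The other two components have variance $R^2S_0+t^2V$ and weights $w_1w$ and $w_2(1-w)$. On the left, $V$ is uniform on $[1+R^{-2},2]$ and on $[2,R^2+1]$, respectively. On the right, it is uniform on $[R^2+R^{-2},R^2+1]$ and on $[1+R^{-2},R^2+R^{-2}]$, respectively.

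In the last case, the weights are proportional to the lengths of the intervals. On both sides, the two components therefore combine to the uniform law on $[1+R^{-2},R^2+1]$. This proves (A.8).

We replace $\xi_*$ by a bounded variable through moment matching, as in Wang et al. (2008) and Shen et al. (2020). Gauss–Hermite quadrature with $k\ge2$ nodes gives a bounded $\xi$ with the same first $2k-1$ moments as $\xi_*$. Each derivative of the density of $\sigma_1(t)\epsilon$ has $L^1$ norm bounded uniformly in small $t$. By Taylor's formula in $L^1$, the replacement changes the left side of (A.8) by at most $Ct^{2k}$ in total variation.

Now take $h$, $r$, $t(z)$, and the priors on $m$ from the proof of Proposition 1(ii), with this $\xi$. The statements about $m$ in Lemma 1 apply. Under hypothesis $j$, put $\sigma(z)=\sigma_j(t(z))$. The variable $U$ and the row are drawn independently on each cube of a second partition into at least $n^3$ equal cubes.

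With probability at least $1-1/n$, no cube of the second partition contains two observations. At a cost of $1/n$ in total variation, we may therefore draw $U$ and the row separately for each observation. Given the instruments and the labels $\xi$, the errors are then independent, and their laws are shifted scale mixtures of $F$. By (4) and convexity of $H^2$, Lemma 2 applies with $e=Cr^2$. Hence (A.2) holds, and its right side is $o(1)$. Finally, $\mathrm{TV}(\bar P_0,\bar P_1)\le Cnr^{2k}$, which vanishes for a large fixed $k$. $\square$

## Supplemental Material: Proofs of Lemmas

### S-1 Proof of Lemma 1

Each of the perturbations $t\xi$, $tA_0$, and $tA_1(t)$ is smooth in $z$ and vanishes near the boundary of every cube. By the chain rule, its derivatives of order $k$ are $O(rh^{-k})$. Its Hölder norms of orders $s$ and $s'$ are therefore $O(rh^{-s})=o(1)$. The first claim follows from $\gamma_{\theta_0}\in\mathcal M(s,L/2)$, $L>1$, and $\underline\sigma<1<\overline\sigma$.

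Since $\xi$ is non-degenerate, there is $c_0>0$ such that $P(|\xi-x|\ge c_0)\ge2c_0$ for all real $x$. Fix $\theta$. Projecting on the orthogonal functions $\phi((z-z_Q)/h)$ gives

$$\|m-\gamma_\theta\|_2^2\ge r^2\|\phi\|_2^2\,\frac1N\sum_Q(\xi_Q-x_Q)^2$$

for nonrandom numbers $x_Q$. By Hoeffding's inequality, the right side is at least $c_0^3\|\phi\|_2^2r^2\equiv(2cr)^2$, except with probability at most $e^{-2c_0^2N}$.

By Assumption 4, the set $\{\gamma_\theta:\theta\in\Theta\}$ has a $cr$-net of $O(r^{-l_\theta})$ elements. This number grows at most polynomially in $n$, while $N\ge n$. A union bound completes the proof. $\square$

### S-2 Proof of Lemma 2

Put $\Delta(P,Q)=\int(p-q)^2/(p+q)$, so that $H^2\le\Delta\le2H^2$. We first prove a contraction inequality of the type in Ordentlich and Polyanskiy (2022).

Fix $i$ and write $p_W=p_{i,W}$. Let $\Pi'$ and $\Pi''$ be two laws of $W$, and let $p'$ and $p''$ be the resulting densities of $u_i$. Let $\bar E$ denote expectation under $\bar\Pi=(\Pi'+\Pi'')/2$, and put $\bar p=\bar Ep_W$. Write $d\Pi'-d\Pi''=2a\,d\bar\Pi$. Then $\bar Ea=0$ and $\Delta(\Pi',\Pi'')=2\bar Ea^2$.

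By the Cauchy–Schwarz inequality and $\bar E(\sqrt{p_W}+\sqrt{\bar p})^2\le4\bar p$,

$$(p'-p'')^2=4\{\bar E[a(p_W-\bar p)]\}^2\le16\,\bar p\,\bar E[a^2(\sqrt{p_W}-\sqrt{\bar p})^2].$$

Divide by $p'+p''=2\bar p$ and integrate. Since $H^2(p_w,\bar p)\le e$ by convexity,

$$\Delta(p',p'')\le4e\,\Delta(\Pi',\Pi''). \tag{S.1}$$

Let $P^{(j)}$ be the law of $(u_1,\dots,u_j)$, and let $P_{[j+1]}$ be the law of $u_{j+1}$. Apply (S.1) with $i=j+1$ to the posterior of $W$ given $u_1,\dots,u_j$ and to its prior. Averaging over $P^{(j)}$ gives

$$\Delta\big(P^{(j+1)},P^{(j)}\otimes P_{[j+1]}\big)\le4e\,E_W\Delta\Big(\bigotimes_{i\le j}p_{i,W},\,P^{(j)}\Big)\le8je^2.$$

In the first step, the average distance between posterior and prior equals the displayed expectation. Both are the distance between the joint law of $(W,u_1,\dots,u_j)$ and the product of the law of $W$ with $P^{(j)}$. The second step uses convexity and subadditivity of $H^2$.

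By the triangle inequality, the Hellinger distance in the lemma is at most $\sum_{j<k}\sqrt{8j}\,e\le\sqrt8\,(k-1)^{3/2}e$. $\square$

### S-3 Proof of Lemma 3

Fix $\psi\in C_c^\infty(\mathbb R)$ and $t\in[0,1/2]$. For $|y|<2$, put $\Phi(x,y)=E\psi(tx+(1+ty)\epsilon)$. Applying (3) to the function $e\mapsto\psi(tx+(1+ty)e)$ gives

$$\mathcal D\Phi=\frac{\lambda t}{1+ty}\,\partial_y\Phi,\qquad\mathcal D\equiv\partial_x^2+q_1\partial_x\partial_y+q_2\partial_y^2. \tag{S.2}$$

We integrate this equation against a weight whose image under the adjoint operator is negative only on the line $x=0$.

For a small $b>0$, put

$$\Lambda(x,y)=b(1-y^2)-|x|,\qquad\chi=\tfrac12\Lambda_+^2,\qquad\mathcal O=\{\Lambda>0\}.$$

Let $\nu$ be the measure on the segment $\{0\}\times[-1,1]$ with density $2b(1-y^2)$ in $y$. In the sense of distributions,

$$\partial_x^2\chi=1_{\mathcal O}-\nu,\qquad\partial_x\partial_y\chi=2by\,\mathrm{sgn}(x)1_{\mathcal O},\qquad\partial_y^2\chi=(4b^2y^2-2b\Lambda)1_{\mathcal O}.$$

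Thus $\mathcal D\chi=p_01_{\mathcal O}-\nu$, where

$$p_0=1+2q_1by\,\mathrm{sgn}(x)+q_2(4b^2y^2-2b\Lambda).$$

Fix $b$ so small that $p_0\ge3/4$ on $\mathcal O$. Since $\chi$ has compact support, $p_01_{\mathcal O}$ and $\nu$ have the same mass, $8b/3$.

Multiply (S.2) by $\chi$ and integrate by parts. This yields

$$\iint_{\mathcal O}\Phi\,p_t\,dx\,dy=\int\Phi\,d\nu,\qquad p_t\equiv p_0+\partial_y\!\left(\frac{\lambda t\chi}{1+ty}\right). \tag{S.3}$$

Choose $t_0\le1/2$ such that $p_t\ge1/2$ on $\mathcal O$ for all $t\le t_0$. Neither $p_t$ nor $t_0$ depends on $\psi$.

It remains to couple the densities $p_t$ smoothly in $t$. For $0<|x|<b$, the section of $\mathcal O$ is an interval $(-y_x,y_x)$, and $\chi$ vanishes at its ends. Put

$$\Gamma_t(x,y)=\int_{-y_x}^yp_t(x,y')\,dy'=\Gamma_0(x,y)+\frac{\lambda t\chi(x,y)}{1+ty}.$$

This function is strictly increasing in $y$, and $\Gamma_t(x,y_x)$ does not depend on $t$.

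Let $(\xi,V)$ have density $3p_0/(8b)$ on $\mathcal O$, and define $A_1(t)$ by $\Gamma_t(\xi,A_1(t))=\Gamma_0(\xi,V)$. By this conditional quantile transformation, $(\xi,A_1(t))$ has density $3p_t/(8b)$. The variable $\xi$ is bounded and non-degenerate, and $|A_1|\le1$. The implicit function theorem gives

$$A_1'(t)=-\frac{\lambda\chi(\xi,A_1(t))}{\{1+tA_1(t)\}^2\,p_t(\xi,A_1(t))}.$$

For fixed $\xi$, the right side is a rational function of $(t,A_1)$ with bounded coefficients, and its denominator is bounded away from zero. Repeated differentiation bounds every derivative of $A_1$ by a constant.

Finally, let $A_0$ have density $\frac34(1-y^2)$ on $[-1,1]$. Dividing (S.3) by $8b/3$ gives

$$E\psi\big(t\xi+\{1+tA_1(t)\}\epsilon\big)=E\psi\big((1+tA_0)\epsilon\big).$$

Since $\psi\in C_c^\infty(\mathbb R)$ is arbitrary, the two laws agree. $\square$

### S-4 Proof of Lemma 4

There are $O(n^{1/4})$ cubes. By Assumption 1 and Chernoff's inequality, with probability tending to one each contains at least $cn^{3/4}$ observations from $I_1$. We work on this event.

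Given the instruments, consider the averages of $\epsilon_i$, of $\epsilon_i^2-1$, and of $\sigma(Z_i)\epsilon_i$ over each cube. By Chebyshev's inequality and a union bound, the probability that any of them exceeds $xn^{-1/4}$ in absolute value is at most $C/x^2$. In every cube, the root mean square of $\hat u_i-u_i^*$ is at most

$$\|\hat\theta-\theta^*\|\Big\{Cn^{-3/4}\sum_{i\in I_1}G(X_i)^2\Big\}^{1/2}=O_p(n^{-3/8}).$$

Since $\delta\in\mathcal M(s,2L)$, its oscillation on a cube is $O(n^{-\min(s,1)/(4l)})$. These facts give the first claim.

Under Assumption 3, put $d_n=n^{-\min(s',1)/(4l)}$, so that $d_n\ge n^{-1/4}$. Both $\delta$ and $\sigma$ oscillate by $O(d_n)$ on a cube. In the cube containing $z$, the root mean square distance between $\hat u_i$ and $\delta(z)+\sigma(z)\epsilon_i$ is therefore $O_p(d_n)$, uniformly in $z$. The latter variables have sample standard deviation $\sigma(z)+O_p(n^{-1/4})$.

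The sample standard deviation is 1-Lipschitz in the root mean square distance, and truncation to $[\underline\sigma,\overline\sigma]$ cannot increase the error. Hence $\|\hat\sigma-\sigma\|_\infty=O_p(d_n)$. $\square$
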